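# Universality of Cycle Inequalities and Hardness of Rank-2 Cuts in Periodic Timetabling

Claude

*Autonomous unpublished manuscript*

## Abstract

The cycle inequalities of the periodic timetabling problem form its first Chvátal closure, and they can be separated in pseudo-polynomial time. We show that this tractability ends after one round of cuts, for every fixed period time $T\ge 3$ and the usual model with continuous slacks. Every polytope given by integer data in unary is, up to an integer translation and constant coordinates, the offset projection of the cycle relaxation of an instance of polynomial size. For any prescribed $t$, the instance can be chosen such that all cuts that use the integrality of at most $t$ cycles leave this projection unchanged. As a consequence, separation over the Chvátal or split closure of any fixed rank $k\ge2$ is strongly NP-hard, and the resulting dual bound is NP-hard to approximate within any constant factor.

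## 1 Introduction

Good periodic timetables are much easier to find than to certify. The linear relaxation of the standard model gives the bound zero, so a useful lower bound has to come from cutting planes or from branching. It is therefore important to know which cuts can be computed.

The standard model is based on the periodic event scheduling problem of Serafini and Ukovich [21]. Its best known cuts are the cycle inequalities of Odijk [19] and the change-cycle inequalities of Nachtigall [18]. Borndörfer, Hoppmann, Karbstein, and Lindner [4] gave pseudo-polynomial separation algorithms for both classes, together with weak NP-hardness results. Lindner and Liebchen [16] extended pseudo-polynomial separation to the larger class of flip inequalities. Lindner and Masing [17] proved that the cycle inequalities describe the first Chvátal closure, and the flip inequalities the first split closure. For a fixed period time, one can thus optimize over all cuts of rank one in polynomial time.

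There is reason to go further. Liebchen and Swarat [15], working with a pure integer model, found an instance that survives the first Chvátal closure but not the second, and derived their multi-circuit cuts from it. Separation over the first closures of a *general* integer program is NP-hard [6, 12]. But these results do not carry over to timetabling, whose first closures are tractable for fixed $T$. To our knowledge, the complexity of the later closures has been open.

We examine two ways to strengthen the cuts of [4]: using several cycles at once, and applying a second round. Throughout, $T\ge3$ and the slacks are continuous, as in [4, 17].

- **Universality (Theorem 9).** Let $Q$ be a polytope given by integer data in unary, and let $t\geq 1$. We construct an instance of size polynomial in these data, $T$, and $t$, whose cycle relaxation projects onto $Q$. The projection is still $Q$ after adding all cuts that use the integrality of at most $t$ cycles. These include the change-cycle and flip inequalities. The Chvátal and split closures of rank $k+1$ of the instance project onto those of rank $k$ of $Q$.
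- **Hardness (Theorem 14).** Fix $T$, $g$, $t$, and $k\ge2$. Given a point that satisfies all rank-1 cuts, it is NP-hard to tell whether two Chvátal rounds raise the dual bound above $g$ times its value, or whether the point survives $k$ rounds of cuts from $t$ cycles. All time bounds and weights are $0$ or $1$.

Hence the pseudo-polynomial algorithms of [4, 16] have no analogue at rank two unless P = NP, however the running time may depend on $T$.

Universality theorems are known for traveling salesman polytopes [3], transportation polytopes [11], and the local marginal polytope [20]. The additional difficulty here is that the embedding has to withstand a complete round of cuts. Our network is a discrete version of the mapping cylinder from topology. The hardness proof uses the connection between parity cuts and binary codes from [5, 12], and an induction in the style of [8]. For general polyhedra, emptiness of the first Chvátal closure is known to be NP-complete [9].

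Section 2 states the problem. Section 3 defines the closures and provides two lemmas about them. Section 4 contains the universality theorem and Section 5 the hardness results. Section 6 discusses their scope.

## 2 Periodic Timetabling Problem

An instance consists of a connected digraph $\mathcal N=(V,A)$ of *events* and *activities*, a period time $T\in\mathbb N$, integer bounds $\ell\le u$, and weights $w\ge0$ on the activities. Let $m=|A|$. We write $\mathcal C\subseteq\mathbb Z^A$ for the lattice of integer circulations, and identify an oriented cycle with its incidence vector $\gamma=\gamma_+-\gamma_-\in\mathcal C$. A lattice basis of $\mathcal C$ that consists of oriented cycles is an *integral cycle basis*.

For $x\in\mathbb R^A$ and $\gamma\in\mathcal C$, we call $\gamma^\top x$ the *tension* and $z_\gamma(x):=\gamma^\top x/T$ the *offset* of $\gamma$. Let
$$P:=\{x\in\mathbb R^A\mid \ell\le x\le u\}.$$
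A point $x\in P$ is the vector of activity durations of a periodic timetable if and only if all its offsets are integers [14]. We then call $x$ *feasible*. The *slack* is $x-\ell$, and the periodic timetabling problem reads
$$\text{(PTP)}\qquad \min\{\,w^\top(x-\ell)\mid x\in P,\ z_\gamma(x)\in\mathbb Z\ \text{ for all }\gamma\in\mathcal C\,\}.$$
It suffices to impose integrality on an integral cycle basis. This gives the usual mixed-integer program, with LP relaxation $P$.

The *cycle inequality* of an oriented cycle $\gamma$ is
$$z_\gamma(x)\ \ge\ \left\lceil \frac{\gamma_+^\top\ell-\gamma_-^\top u}{T}\right\rceil. \tag{1}$$
The *cycle relaxation* $P_{\rm cyc}$ is the set of points of $P$ that satisfy all cycle inequalities.

## 3 Closures

We compare cuts in two spaces. On $\mathbb R^A$, the *integral forms* are the functions $z_\gamma+\kappa$ with $\gamma\in\mathcal C$ and $\kappa\in\mathbb Z$. On the space $\mathbb R^d$ of a pure integer program, they are the affine functions with integer coefficients and integer constant term.

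**Definition 1.** Let $X$ be a compact convex set in either space. Its *Chvátal closure* and its *$t$-dimensional lattice closure* are
$$\operatorname{ch}(X):=\{x\in X\mid f(x)\ge0\text{ for every integral form } f \text{ with } f>-1\text{ on }X\},$$
$$\operatorname{lc}_t(X):=\bigcap_{f_1,\dots,f_t\text{ integral forms}}\operatorname{conv}\{x\in X\mid f_1(x),\dots,f_t(x)\in\mathbb Z\}.$$
The $k$-fold iterates $\operatorname{ch}^k$ and $\operatorname{lc}_t^k$ are the closures of *rank* $k$.

Lattice closures are studied in [10], and $\operatorname{lc}_1$ is the split closure. The operators are monotone, they preserve compactness and convexity, and
$$\operatorname{lc}_t(X)\subseteq\dots\subseteq\operatorname{lc}_1(X)\subseteq\operatorname{ch}(X).$$
The set $\operatorname{lc}_t(P)$ satisfies every inequality that is valid for a subnetwork of cyclomatic number at most $t$. To see this, take the offsets of an integral cycle basis of the subnetwork as the forms $f_i$.

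**Theorem 2** (Lindner and Masing [17, Theorems 3.1 and 3.3]). *We have $\operatorname{ch}(P)=P_{\rm cyc}$. The split closure $\operatorname{lc}_1(P)$ is described by the bounds and the flip inequalities.*

By [4, 16] and the ellipsoid method [13], one can optimize over both sets in time polynomial in $T$ and the input size. Our proofs use only the evident inclusion $\operatorname{ch}(P)\subseteq P_{\rm cyc}$.

The next lemma is a version of the principle of mixed-integer-compatible maps from [17].

**Lemma 3.** *Let $\varphi:X\to X'$ be affine. Suppose that for every integral form $f'$, the function $f'\circ\varphi$ agrees on $X$ with an integral form. Then $\varphi(\operatorname{cl}^k X)\subseteq\operatorname{cl}^k X'$ for all $k\ge0$ and $\operatorname{cl}\in\{\operatorname{ch},\operatorname{lc}_1,\operatorname{lc}_2,\dots\}$.*

*Proof.* If $f'>-1$ on $X'$, then $f'\circ\varphi>-1$ on $X$, so $f'\circ\varphi\ge0$ on $\operatorname{ch}(X)$. A point of $\operatorname{lc}_t(X)$ is a convex combination of points of $X$ at which $f'_1\circ\varphi,\dots,f'_t\circ\varphi$ are integers, and $\varphi$ preserves this combination. This settles $k=1$. The hypothesis passes to the restriction $\operatorname{cl}X\to\operatorname{cl}X'$, so induction applies. $\square$

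We also need the flatness theorem, in the following weak form: a convex body in $\mathbb R^s$ without integer points has width at most $s^3$ in some direction $\mu\in\mathbb Z^s\setminus\{0\}$, see [2, Chapter VII, Section 8]. It implies that forms with large support can be made integral by small perturbations.

**Lemma 4.** *Let $E_0\subseteq E$ be finite sets, $D\in\mathbb N$, and $\delta>0$. Let $f_1,\dots,f_t$ be affine functions on $\mathbb R^E$ with coefficients in $\frac1D\mathbb Z$. Then there is a set $U\subseteq E_0$ with $|U|\le Dt^4/\delta$ and the following property.*

*Let $x\in\mathbb R^E$. Suppose that every integer combination of $f_1,\dots,f_t$ that does not depend on the coordinates in $E_0\setminus U$ has an integer value at $x$. Then $x$ is a convex combination of points $x+\Delta$ such that $\Delta$ is supported on $E_0\setminus U$, $\|\Delta\|_\infty\le\delta$, and all $f_i(x+\Delta)$ are integers.*

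*Proof.* For $\lambda\in\mathbb Z^t$ let $f_\lambda=\sum_i\lambda_if_i$. Let $\Lambda_U$ be the set of all $\lambda$ for which $f_\lambda$ does not depend on $E_0\setminus U$. It is the intersection of $\mathbb Z^t$ with a linear subspace.

Start with $U=\emptyset$. As long as some $f_\lambda$ with $\lambda\notin\Lambda_U$ has at most $Dt^3/\delta$ non-zero coefficients on $E_0\setminus U$, add these coordinates to $U$. Each step increases the rank of $\Lambda_U$. So there are at most $t$ steps, and finally $|U|\le Dt^4/\delta$.

Extend a basis of $\Lambda_U$ by $\lambda^1,\dots,\lambda^s$ to a basis of $\mathbb Z^t$. If $s=0$, take $\Delta=0$. Otherwise put $G=(f_{\lambda^1},\dots,f_{\lambda^s})$, and let $\Omega$ be the box of all $\Delta$ supported on $E_0\setminus U$ with $\|\Delta\|_\infty\le\delta$. The functions $f_\lambda$ with $\lambda\in\Lambda_U$ are constant and integral on $x+\Omega$. It therefore suffices to show that $0$ lies in the convex hull of the compact set
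$$\Omega^*:=\{\Delta\in\Omega\mid G(x+\Delta)\in\mathbb Z^s\}.$$

If not, there is a vector $\zeta$ with $\zeta^\top\Delta>0$ for all $\Delta\in\Omega^*$. Let $\Delta^0$ minimize $\zeta$ over $\frac12\Omega$, and put $\Omega'=\Delta^0+\frac12\Omega\subseteq\Omega$. By symmetry, $\zeta^\top\Delta\le0$ on $\Omega'$. Hence $G(x+\Omega')$ contains no integer point.

Now let $\mu\in\mathbb Z^s\setminus\{0\}$ and $\lambda=\sum_i\mu_i\lambda^i$. Since $\lambda\notin\Lambda_U$, the function $f_\lambda$ has more than $Dt^3/\delta$ coefficients of absolute value at least $1/D$ on $E_0\setminus U$. So the width of $G(x+\Omega')$ in direction $\mu$ exceeds $t^3\geq s^3$. As the linear part of $G$ is rational, this also shows that $G(x+\Omega')$ is full-dimensional. This contradicts the flatness theorem. $\square$

## 4 Universality

Let $T\ge3$ and $t\ge1$, and consider a polytope
$$Q=\{q\in\mathbb R^d\mid b_i\le(\alpha^i)^\top q\le c_i,\ i=1,\dots,p\}, \tag{2}$$
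where $\alpha^i\in\mathbb Z^d\setminus\{0\}$ and $b_i\le c_i$ are integers. We assume that the first $d$ rows are bounds on the variables, i.e., $\alpha^j=e_j$ for $j\le d$. Every non-empty rational polytope has such a description, and $Q$ may also be empty. Put
$$R=\max_i\max\{1,|b_i|,|c_i|\},\qquad S=\max_i\|\alpha^i\|_1,\qquad L=8T(R+t^4),\qquad H=4LS.$$
Note that $L/(2T)$ is an integer.

### 4.1 The Network

The idea is to represent each variable by the offset of a long circuit. For each row, a cylinder of 4-cycles carries the corresponding linear combination to a distant ring, where the row is enforced.

The *base* consists of directed circuits $C_1,\dots,C_d$ with $L$ activities each. They share one event and are otherwise disjoint.

For row $i$, consider the closed walk that starts at the common event and, for $j=1,\dots,d$, runs $|\alpha^i_j|$ times around $C_j$. It runs forwards if $\alpha^i_j>0$ and backwards otherwise, and it has $N_i=L\|\alpha^i\|_1$ steps. Let $a_{r,0}$ be the activity of step $r$. Put $\varepsilon_r=1$ if this activity is traversed forwards and $\varepsilon_r=-1$ otherwise. Here and below we suppress the index $i$ where possible.

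*Cylinder* $i$ has events $(r,h)$, with $r\in\{1,\dots,N_i\}$ read modulo $N_i$ and *level* $h\in\{0,\dots,H\}$. The event $(r,0)$ is the base event reached after $r$ steps. All events of positive level are new. For each $r$ and each $h\ge1$ we add two activities:

- a *ring activity* $a_{r,h}$, directed from $(r-1,h)$ to $(r,h)$ if $\varepsilon_r=1$, and in the opposite direction otherwise;
- a *vertical activity* $a'_{r,h}$ from $(r,h-1)$ to $(r,h)$.

The ring activities of level $h$ form an oriented cycle, the *ring* $\sum_r\varepsilon_ra_{r,h}$. It is convenient to describe their durations by
$$\xi_{r,h}:=\varepsilon_r\left(x_{a_{r,h}}-\tfrac12\right),\qquad h=0,\dots,H.$$

All activities have bounds $[0,1]$, except that some activities on the top rings are fixed to $0$ or $1$. Namely, we fix
$$\xi_{r,H}=\tfrac12\quad\text{for } r\le \tfrac{N_i}2+Tb_i,\qquad\quad \xi_{r,H}=-\tfrac12\quad\text{for } r>\tfrac{N_i}2+Tc_i .$$
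Both thresholds are integers between $0$ and $N_i$. The remaining $T(c_i-b_i)$ activities of the top ring are not fixed. Thus, for $x\in P$,
$$Tb_i\le\sum_r\xi_{r,H}\le Tc_i. \tag{3}$$

The *square* $(r,h)$, for $h\ge1$, is the 4-cycle through $(r-1,h-1)$, $(r,h-1)$, $(r,h)$, $(r-1,h)$. It has two forward and two backward activities, and its tension is
$$\xi_{r,h-1}-\xi_{r,h}+x_{a'_{r,h}}-x_{a'_{r-1,h}}. \tag{4}$$

Finally, define $\rho:\mathbb R^A\to\mathbb R^d$ by $\rho_j(x):=z_{C_j}(x)-L/(2T)$. By the choice of the walk,
$$\sum_r\xi_{r,0}=\sum_j\alpha^i_j\left(C_j^\top x-\tfrac L2\right)=T\,(\alpha^i)^\top\rho(x). \tag{5}$$

**Lemma 5.** *The squares and $C_1,\dots,C_d$ form an integral cycle basis. Moreover, the following holds for $\gamma\in\mathcal C$.*

1. *If $\gamma$ uses fewer than $L$ activities, then it is an integer combination of squares.*
2. *If $\gamma$ uses only events of positive level in cylinder $i$, then it is an integer combination of squares of this cylinder and its ring of level $1$.*

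*Proof.* The square $(r,h)$ contains $a_{r,h}$ and no other ring activity of level $h$ or higher. Working from the top level down, we can therefore cancel all ring activities of $\gamma$ by subtracting uniquely determined integer multiples of squares. Without the ring activities, the vertical activities form pendant paths, on which a circulation vanishes. So the remainder is a circulation on the base, of the form $\sum_j\mu_jC_j$ with unique $\mu_j\in\mathbb Z$.

The linear map that fixes the base, sends $a_{r,h}$ to $a_{r,0}$, and sends vertical activities to zero annihilates all squares. Hence it sends $\gamma$ to $\sum_j\mu_jC_j$. It does not increase the size of the support, and each $C_j$ has $L$ activities. This proves the first statement. For the second, stop the cancellation at level $1$. $\square$

**Lemma 6.** *If $x\in P_{\rm cyc}$, then all squares have tension zero, and $\rho(x)\in Q$.*

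*Proof.* For either orientation of a square, the right-hand side of (1) is at least $\lceil-2/T\rceil=0$, because $T\ge3$. So the tension is zero. Summing (4) over $r$ shows that $\sum_r\xi_{r,h}$ does not depend on $h$. Now (3) and (5) give $b_i\le(\alpha^i)^\top\rho(x)\le c_i$. $\square$

### 4.2 Lifting the Polytope

We define an affine map $\sigma:\mathbb R^d\to\mathbb R^A$ in the opposite direction. In $x=\sigma(q)$, each activity of $C_j$ has duration $\frac12+Tq_j/L$. Hence $\rho(\sigma(q))=q$.

In cylinder $i$, the fixed activities take their prescribed values. The other activities of the top ring, which exist only if $b_i<c_i$, get
$$\xi_{r,H}=-\frac12+\frac{(\alpha^i)^\top q-b_i}{c_i-b_i}.$$
In between we interpolate:
$$\xi_{r,h}=\Big(1-\frac hH\Big)\xi_{r,0}+\frac hH\,\xi_{r,H},\qquad x_{a'_{r,h}}=\frac12+\frac1H\sum_{r'=1}^{r}(\xi_{r',H}-\xi_{r',0}). \tag{6}$$

Call an activity *loose* if it is a base activity, a vertical activity, or a ring activity of level at most $H/4$. Loose activities have bounds $[0,1]$.

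**Lemma 7.** *Suppose that $\|q\|_\infty\le R+1$ and $b_i\le(\alpha^i)^\top q\le c_i$. On the base and on cylinder $i$, the point $\sigma(q)$ satisfies the bounds, and the loose activities have durations in $[\frac14,\frac34]$. The squares of cylinder $i$ have tension zero, and its rings have offset $(\alpha^i)^\top q+\frac{L}{2T}\sum_j\alpha^i_j$.*

*Proof.* The base durations differ from $\frac12$ by at most $T(R+1)/L\le\frac18$. Thus $|\xi_{r,0}|\le\frac18$ and $|\xi_{r,H}|\le\frac12$. It follows that $|\xi_{r,h}|\le\frac12$ for all $h$, and $|\xi_{r,h}|\le\frac14$ for $h\le H/4$. The vertical durations differ from $\frac12$ by at most $N_i/H\le\frac14$.

Both $\sum_r\xi_{r,0}$ and $\sum_r\xi_{r,H}$ equal $T(\alpha^i)^\top q$. So the sum in (6) vanishes for $r=N_i$, and the formula is consistent with reading $r$ modulo $N_i$. Substituting (6) into (4) gives zero. Finally, the tension of a ring is $\sum_r\xi_{r,h}+\frac12\sum_r\varepsilon_r$, and $\sum_r\varepsilon_r=L\sum_j\alpha^i_j$. $\square$

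The next lemma is the main step. It says that $t$ cycles cannot detect that $q$ is fractional.

**Lemma 8.** *We have $\sigma(Q)\subseteq\operatorname{lc}_t(P)$.*

*Proof.* Let $q\in Q$ and $x=\sigma(q)$. Lemma 7 applies to all cylinders, so $x\in P$. Let $f_1,\dots,f_t$ be integral forms. Apply Lemma 4 with $E=A$, with the loose activities as $E_0$, and with $D=T$ and $\delta=\frac14$. We obtain a set $U$ with
$$|U|\le4Tt^4<L\le H/4.$$
Let $\mathcal N'$ be the network that remains after deleting the activities in $E_0\setminus U$.

We will write $x$ as a convex combination of points $x'\in P$ that agree with $x$ on $E_0\setminus U$ and have integer offsets on all integer circulations of $\mathcal N'$. This suffices. Indeed, each such $x'$ satisfies the hypothesis of Lemma 4. The perturbed points $x'+\Delta$ lie in $P$, since the durations on $E_0\setminus U$ are in $[\frac14,\frac34]$.

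Let $\mathcal N'_0$ be the union of the components of $\mathcal N'$ that contain a base event. A path in $\mathcal N'$ from the base to level $h$ uses at least $h$ vertical activities, all of which are in $U$. So $\mathcal N'_0$ stays below level $H/4$. All its activities are therefore loose, and hence belong to $U$. By Lemmas 5 and 7, every circulation in $\mathcal N'_0$ has offset zero at $x$. We leave $x$ unchanged on $\mathcal N'_0$.

Every other component of $\mathcal N'$ lies in the positive levels of a single cylinder. Fix a cylinder $i$ and an index $j$ with $\alpha^i_j\ne0$. By changing $q_j$ by at most $1$, we obtain points $q^-$ and $q^+$ with
$$(\alpha^i)^\top q^-=\lfloor(\alpha^i)^\top q\rfloor,\qquad(\alpha^i)^\top q^+=\lceil(\alpha^i)^\top q\rceil,$$
such that $q$ is a convex combination of the two. They need not lie in $Q$, but both satisfy the hypothesis of Lemma 7 for row $i$. So $\sigma(q^-)$ and $\sigma(q^+)$ respect the bounds on cylinder $i$. By Lemmas 5 and 7, they give integer offsets to all integer circulations in its positive levels.

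On the components inside cylinder $i$, replace $x$ by $\sigma(q^-)$ or $\sigma(q^+)$, chosen at random such that the mean is $\sigma(q)$. Do this independently for every cylinder. The resulting point $x'$ has mean $x$, and it lies in $P$ because $P$ is a box. A circulation of $\mathcal N'$ is a sum of circulations on its components, so it has an integer offset at $x'$. $\square$

**Theorem 9.** *Let $T\ge3$ and $t\ge1$, and let $Q$ be given by (2). The instance above has bounds in $\{0,1\}$ and $O\big(pS^2T^2(R+t^4)^2\big)$ activities. It can be constructed, together with $\rho$ and $\sigma$, in time polynomial in this bound. For every compact convex set $X$ with $\operatorname{lc}_t(P)\subseteq X\subseteq P_{\rm cyc}$, the following holds.*

1. *We have $\rho(X)=Q$. With respect to the basis of Lemma 5, the offset vectors of the points of $X$ form an integer translate of $\{0\}\times Q$.*
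2. *For $\operatorname{cl}\in\{\operatorname{ch},\operatorname{lc}_1,\operatorname{lc}_2,\dots\}$ and $k\ge0$, we have $\rho(\operatorname{cl}^kX)=\operatorname{cl}^kQ$ and $\sigma(\operatorname{cl}^kQ)\subseteq\operatorname{cl}^kX$.*
3. *The map $\rho$ sends the set of feasible points onto $Q\cap\mathbb Z^d$.*
4. *Let $\omega\in\mathbb Z^d_{\ge0}$. For $j\le d$, give weight $\omega_j$ to the activities of the top ring of cylinder $j$, and give weight $0$ to all others. Then $w^\top(x-\ell)=T\sum_j\omega_j(\rho_j(x)-b_j)$ for all $x\in X$.*

*In particular, $\rho(\operatorname{ch}^{k+1}P)=\operatorname{ch}^kQ$ and $\rho(\operatorname{lc}_s^{k+1}P)=\operatorname{lc}_s^kQ$ for all $k\ge0$ and $s\le t$.*

*Proof.* The number of activities is $dL+2H\sum_iN_i\le dL+8pL^2S^2$.

Lemma 6 gives $\rho(X)\subseteq Q$, and Lemma 8 gives $\sigma(Q)\subseteq X$. As $\rho\circ\sigma$ is the identity, $\rho(X)=Q$. On $X$, the squares have offset $0$ and $C_j$ has offset $\rho_j+L/(2T)$. This proves statement 1.

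Each $\rho_j$ is an integral form. By Lemma 5, each $z_\gamma\circ\sigma$ agrees on $Q$ with an integer combination of the forms $q_j+L/(2T)$. So Lemma 3 applies to both $\rho:X\to Q$ and $\sigma:Q\to X$. Hence $\sigma(\operatorname{cl}^kQ)\subseteq\operatorname{cl}^kX$ and
$$\rho(\operatorname{cl}^kX)\subseteq\operatorname{cl}^kQ=\rho(\sigma(\operatorname{cl}^kQ))\subseteq\rho(\operatorname{cl}^kX),$$
which is statement 2.

A feasible point lies in $P_{\rm cyc}$, so its image is an integer point of $Q$. Conversely, for $q\in Q\cap\mathbb Z^d$ all offsets of $\sigma(q)$ are integers. This is statement 3.

In cylinder $j\le d$ all signs $\varepsilon_r$ equal $1$. The total slack of its top ring is therefore $\sum_r\xi_{r,H}-Tb_j=T(\rho_j(x)-b_j)$, which gives statement 4.

For the last assertion, take $X=\operatorname{ch}(P)$ or $X=\operatorname{lc}_s(P)$. $\square$

Already a line segment shows that one round with many cycles cannot replace a second round.

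**Corollary 10.** *For all $T\ge3$ and $t\ge1$ there is an instance with $O(T^2t^8)$ activities, and with bounds and weights in $\{0,1\}$, such that the minimum weighted slack over $\operatorname{lc}_t(P)$ is $0$, while the minimum over $\operatorname{ch}^2(P)$ and the optimum of (PTP) both equal $T$.*

*Proof.* Take $Q=\{q\in[0,1]^2\mid q_1+2q_2=1\}$ and $\omega=(1,0)$. Then $(0,\frac12)\in Q$. Since $q_2\le\frac12$ on $Q$, we have $\operatorname{ch}(Q)=Q\cap\mathbb Z^2=\{(1,0)\}$. Apply Theorem 9. $\square$

## 5 NP-Hardness

By Theorem 9, it remains to find an integer program with small data whose first Chvátal closure is hard to distinguish from its later lattice closures. We start from a problem in coding theory.

### 5.1 An Auxiliary Integer Program

For a matrix $B\in\{0,1\}^{\nu\times N}$, a *codeword* is an element of its row space over $\mathbb F_2$.

**Theorem 11** (GAP MINIMUM DISTANCE; Cheng and Wan [7], Austrin and Khot [1]). *For every constant $\Gamma\ge1$, it is NP-hard to distinguish the following cases, given $B$ and a positive integer $d_0$.*

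- *Yes: some non-zero codeword has weight at most $d_0$.*
- *No: every non-zero codeword has weight greater than $\Gamma d_0$.*

We may assume $\nu,d_0\le N$. Fix positive integers $g,k,t$, and take $\Gamma=8gk^2t^4$. Define
$$\beta=\frac1{4gd_0},\qquad\delta=\frac\beta k,\qquad K=\frac{2t^4}\delta,\qquad M=\frac{kK}\beta,\qquad\tau_0=3kK.$$
Then $K$, $M$, and $\tau_0\le M$ are integers, and $kK=\Gamma d_0$.

The polytope $Q$ has a variable $\tau\in[0,M]$. For all $r\in\{1,\dots,N\}$ and $i\in\{1,\dots,M\}$, it has variables $s^{r,i}\in[0,1]^N$ and $v^{r,i}\in[-1,N]^\nu$. The constraints are
$$Bs^{r,i}-2v^{r,i}=Be_r\qquad\text{for all }r,i, \tag{7}$$
$$-M\le\sum_{i=1}^Ms^{r,i}_j-\tau\le0\qquad\text{for all }r,j\in\{1,\dots,N\}. \tag{8}$$
This is a system of the form (2) whose data are bounded by a polynomial in $N$. It has the integer solution $s^{r,i}=e_r$, $v=0$, $\tau=M$.

The equations (7) determine $v$ as an affine function of $s$. The bounds on $v$ and the lower bounds in (8) are redundant. Let $q^*$ be the solution of (7) in which all entries of $s$ equal $\beta$ and $\tau=\tau_0$. Since $\beta M\le\tau_0$, we have $q^*\in Q$.

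**Lemma 12.** *In the Yes case, $\tau>g\tau_0$ on $\operatorname{ch}(Q)$.*

*Proof.* Let $J$ be the support of a non-zero codeword with $|J|\le d_0$, and let $\chi_J$ be its incidence vector. There are integer vectors $\lambda,\eta$ with $\lambda^\top B=\chi_J^\top+2\eta^\top$. Choose $r\in J$, so that $\lambda^\top Be_r$ is odd. By (7), the identity
$$\frac{\chi_J^\top s^{r,i}-1}2=\frac{\lambda^\top Be_r-1}2+\lambda^\top v^{r,i}-\eta^\top s^{r,i}$$
holds on $Q$ for every $i$. The right-hand side is an integral form, and the left-hand side is at least $-\frac12$. Hence $\chi_J^\top s^{r,i}\ge1$ on $\operatorname{ch}(Q)$.

Summing over $i$ and using (8) gives $M\le|J|\,\tau\le d_0\tau$. Thus $\tau\ge M/d_0=4gkK>g\tau_0$. $\square$

**Lemma 13.** *In the No case, $q^*\in\operatorname{lc}_t^k(Q)$.*

*Proof.* For $h\in\{0,\dots,k\}$, call a solution of (7) with $\tau=\tau_0$ *$h$-good* if there is a set $I$ of at most $hK$ coordinates of $s$ such that

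- the entries of $s$ in $I$ are $0$ or $1$, and
- all other entries of $s$ differ from $\beta$ by at most $h\delta$.

The other entries then lie in $[0,2\beta]\subseteq[0,1]$, and $\sum_is^{r,i}_j\le2\beta M+kK=\tau_0$. So every $h$-good point lies in $Q$.

We show by downward induction on $h$ that $h$-good points lie in $\operatorname{lc}_t^{k-h}(Q)$. This proves the lemma, because $q^*$ is $0$-good. The case $h=k$ has just been settled.

Let $h<k$, let $q$ be $h$-good with set $I$, and let $f_1,\dots,f_t$ be integral forms. Substitute $\tau=\tau_0$ and $v^{r,i}=\frac12B(s^{r,i}-e_r)$. The forms become affine functions of $s$ with coefficients in $\frac12\mathbb Z$. Apply Lemma 4 with $D=2$, with our $\delta$, and with the complement of $I$ as $E_0$. This yields a set $U$ with $|U|\le K$.

Consider an integer combination $f$ of the $f_i$ that depends only on the coordinates in $I\cup U$. It can be written as
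$$f(s)=\kappa+\eta^\top s+\frac12\sum_{r,i}(\lambda^{r,i})^\top B\,(s^{r,i}-e_r)$$
with integral $\kappa$, $\eta$, and $\lambda^{r,i}$. On the support of the codeword $(\lambda^{r,i})^\top B \bmod 2$, the coefficients of $s^{r,i}$ are not integers, and in particular not zero. So this codeword has weight at most $|I\cup U|\le kK=\Gamma d_0$, and it must vanish. Thus all vectors $(\lambda^{r,i})^\top B$ are even, and $f$ has integer coefficients and an integer constant term.

Write $s$ as a convex combination of the points obtained by rounding its entries in $U$ to $0$ or $1$. By the previous paragraph, each of these points satisfies the hypothesis of Lemma 4. Therefore $q$ is a convex combination of points at which $f_1,\dots,f_t$ are integers, and which are $(h+1)$-good with the set $I\cup U$. By induction, these points lie in $\operatorname{lc}_t^{k-h-1}(Q)$. Hence $q\in\operatorname{lc}_t^{k-h}(Q)$. $\square$

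### 5.2 Closures of Rank at Least Two

**Theorem 14.** *Fix integers $T\ge3$, $k\ge2$, and $g,t\ge1$. Suppose we are given a feasible instance of (PTP) with period time $T$ and with bounds and weights in $\{0,1\}$, together with a point $x^*\in\operatorname{lc}_t(P)$ of weighted slack $W>0$. It is NP-hard to distinguish the following cases:*

1. *Every point of $\operatorname{ch}^2(P)$ has weighted slack greater than $gW$.*
2. *The point $x^*$ lies in $\operatorname{lc}_t^k(P)$.*

*This holds even if the numerators and denominators of $x^*$ are bounded by a polynomial in $m$.*

*Proof.* Apply Theorem 9 to the polytope of Section 5.1, with $\omega$ the unit vector of the variable $\tau$. The resulting instance has polynomial size. It is feasible because $Q$ contains an integer point. On $P_{\rm cyc}$, the weighted slack of $x$ is $T$ times the $\tau$-coordinate of $\rho(x)$.

Put $x^*=\sigma(q^*)$. Then $x^*\in\operatorname{lc}_t(P)$ and $W=T\tau_0$. Each entry of $x^*$ lies in $[0,1]$, and its denominator divides $8gd_0LH\max\{1,c_i-b_i\}$ for some row $i$.

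In the Yes case, $\rho(\operatorname{ch}^2P)=\operatorname{ch}(Q)$ and Lemma 12 give case 1. In the No case, Lemma 13 and Theorem 9 with $X=\operatorname{lc}_t(P)$ give $x^*\in\operatorname{lc}_t^{k+1}(P)\subseteq\operatorname{lc}_t^k(P)$, which is case 2. $\square$

**Corollary 15.** *Fix $T\ge3$, $k\ge2$, and $t\ge1$. Let a relaxation $Y$ be assigned to each instance with period time $T$, such that*
$$\operatorname{lc}_t^k(P)\subseteq Y\subseteq\operatorname{ch}^2(P).$$
*For example, $Y$ may be the Chvátal closure or the split closure of rank $k$. Then the following problems are strongly NP-hard:*

1. *separating a given point of the first split closure from $Y$;*
2. *approximating the minimum weighted slack over $Y$ within any given constant factor;*
3. *deciding whether $Y$ is empty.*

*Proof.* In case 1 of Theorem 14, we have $x^*\notin Y$ and the minimum over $Y$ exceeds $gW$. In case 2, we have $x^*\in Y$ and the minimum is at most $W$. As $g$ is arbitrary, the first two statements follow.

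For the third, replace the bound $\tau\le M$ in $Q$ by $\tau\le\tau_0$. In the Yes case, $\operatorname{ch}(Q)$ becomes empty by Lemma 12, and so does $\operatorname{ch}^2(P)$. The proof of Lemma 13 uses only points with $\tau=\tau_0$. So in the No case, $\operatorname{lc}_t^k(P)$ remains non-empty. $\square$

## 6 Scope of the Results

The condition $T\ge3$ in Theorem 9 is best possible unless P = NP. For $T=2$ and integer bounds, feasibility amounts to a system of parity equations. The embedding, on the other hand, preserves the feasibility of arbitrary 0/1 programs with small coefficients.

The embedding is polynomial in the unary size of the system (2), not in its binary size. The networks are artificial, so the results do not exclude better algorithms for special network classes.

Our closures use the integrality of the offsets only. We make no hardness claim for the closures of the pure integer model of [15], in which the durations are integer variables as well. Nor does Corollary 15 exclude the efficient separation of a proper subfamily of the rank-2 cuts. It shows that, unless P = NP, no such family that can be separated in polynomial time for fixed $T$ yields a relaxation between $\operatorname{lc}_t^k(P)$ and $\operatorname{ch}^2(P)$.
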